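# Positional versus Symbolic RoPE Heads: Optimal Discrepancy, Weight Scale, and Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers locate a token either by its position or by its content, and the two mechanisms respond differently to long inputs. Urrutia et al. (2026) measured this difference by a logit gap, the discrepancy. They bounded it by $2\pi^2/n^2$ for one particular two-dimensional RoPE head that computes their Index function at length $n$. We determine the best discrepancy over all RoPE heads, in every dimension. With $p$ rotary planes, offsets up to $m$, and queries and keys of norm at most one, it is

$$\min\{n^{-2/(p+1)},\,(nm)^{-1/p}\}$$

up to absolute constants. When $m=o(n)$ and $p$ is fixed, this exceeds the classical packing rate $n^{-2/p}$. For one plane we also find the asymptotically exact constant. We determine, again up to absolute constants, the least weight scale at which a one-layer, one-head softmax model computes Index. Finally, we determine how much discrepancy is lost if the head must stay accurate up to a larger length $N$. In particular, for fixed $p$ and $m=o(n)$, every nearly optimal head attends to a wrong position at some length $O(n)$.

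## 1 Introduction

Language models are often run on inputs longer than those seen in training, so it matters which of their attention mechanisms survive the change. Under Rotary Positional Encoding (RoPE) [3], some heads select a location and others select a symbol [2, 4]. Urrutia et al. [1] isolated these behaviors in two functions, Index and Retrieval.

Their Feasibility theorem realizes each function with one rotary plane, at an unspecified weight scale. Their Robustness theorem bounds the discrepancies of these two constructions:

$$\Delta_{\rm Index}(n)\le\min\{1-\cos\theta,\ 2\pi^2/n^2\},\qquad \Delta_{\rm Retrieval}(n)\le 1-\cos(\omega-n\theta).$$

Here $\theta$ is the RoPE angle and $\omega$ is $2\pi$ divided by the alphabet size.

These bounds leave open whether the $n^{-2}$ decay belongs to the task or to the construction, and what happens in higher dimension. We answer both questions. Related work is discussed in Appendix A. Our contributions are the following.

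1. We make Feasibility quantitative for Index, with matching bounds on the weight scale. The lower bound allows arbitrary embeddings, token-dependent keys and unbounded values (Theorem 3.1).

2. We replace the Robustness bounds by matching upper and lower bounds over all heads. The constants are independent of length, offset range and dimension (Theorem 3.2).

3. For one plane, the setting of [1], we find the asymptotically exact optimum. It is $\pi^2/(2mn)$ for $1\ll m\ll n$, and $2\pi^2/n^2$ for $m\ge n/2$ (Theorem 3.3).

4. We determine the trade-off between discrepancy at one length and accuracy at a larger one (Theorem 3.2 and Corollary 3.4).

## 2 Preliminaries

### 2.1 The Index and Retrieval functions

We use the functions of [1]. Let $\mathrm{Alph}$ be a set of $A\ge2$ letters and let $\mathrm{Int}=\{1,\dots,m\}$. Attention is causal, so it suffices to describe the output at the last position. Other positions are identified by their *distance* $t$ from it. Exponents on tokens denote repetition.

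**Index.** An input over $\mathrm{Alph}\cup\mathrm{Int}$ is *valid* if each integer $k$ in it has at least $k$ tokens before it. The *target* is at distance $k$ if the last token is the integer $k$, and at distance $0$ if the last token is a letter. Index returns the target token if that token is a letter, and the last token otherwise.

**Retrieval.** Tokens are pairs $(x,y)\in\mathrm{Alph}\times(\mathrm{Alph}\cup\mathrm{Int})$. A last token $(x,y)$ *asks for* $y$ if $y$ is a letter, and for $x$ otherwise. Its *targets* are the positions whose left letter is the one asked for. An input is *valid* if, in each prefix ending in a letter–letter token, targets exist and all hold the same token. Retrieval returns that token, and it leaves letter–integer tokens unchanged.

### 2.2 RoPE heads and one-layer models

Identify $\mathbb R^{2p}$ with $\mathbb C^p$, with inner product $\langle u,v\rangle=\operatorname{Re}\sum_j u_j\bar v_j$. A *$p$-plane head* consists of angles $\theta\in\mathbb R^p$ and of vectors $Q_\sigma,K_\sigma\in\mathbb C^p$ for each token $\sigma$. Its *scale* is

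$$\beta=\max_\sigma|Q_\sigma|\cdot\max_\tau|K_\tau|.$$

The head is *normalized* if $\beta\le1$, as are the heads in the Robustness theorem of [1].

Let $R=\operatorname{diag}(e^{i\theta_j})$. The logit of a query token $\sigma$ on a token $\tau$ at distance $t$ is

$$\lambda_{\sigma,\tau}(t)=\langle R^tQ_\sigma,K_\tau\rangle=\sum_{j=1}^p\alpha_j\cos(\varphi_j+\theta_jt),\qquad \alpha_j\ge0,\quad\sum_j\alpha_j\le\beta. \tag{1}$$

The amplitudes $\alpha_j$ and phases $\varphi_j$ depend on $\sigma$ and $\tau$. The last inequality is Cauchy–Schwarz.

A *one-layer model* is a head together with arbitrary vectors $U_\sigma,V_\sigma$ whose coordinates are indexed by the vocabulary. Let $\tau_t$ be the token at distance $t$, and let $(w_t)$ be the softmax of the logits $\lambda_{\tau_0,\tau_t}(t)$. The model outputs the unique largest coordinate of the score vector

$$U_{\tau_0}+\sum_t w_tV_{\tau_t}.$$

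This covers every embedding, value matrix, residual connection and affine unembedding, and so includes the models of [1].

## 3 Results

The results for Index are governed by one quantity:

$$W_p(n,m)=\max\{n^{2/(p+1)},\ (nm)^{1/p}\},\qquad W_p(\infty,m)=\infty.$$

For $1\le m<n$ we have $1\le W_p(n,m)\le n^{2/p}$. The theorems are proved in Appendix B.

### 3.1 An optimal geometric mechanism for the Index function

**Theorem 3.1 (Optimal feasibility).** *Let $p\ge1$, $n\ge8$ and $1\le m<n$. Let $\beta^*$ be the infimum of the scales of $p$-plane one-layer models that compute Index on all valid inputs of length at most $n$. Then*

$$10^{-6}\le\frac{\beta^*}{\min\{p,\ln n\}\;W_p(n,m)}\le10^{6}.$$

*The upper bound is attained by a purely positional head, one whose keys are all equal.*

The head of [1] is *aligned*: the target sits at the peak of the cosine. An aligned head protects the target equally on both sides. The task is asymmetric, however. At most $m$ competing positions are nearer than the target, while almost $n$ may be farther away.

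Our head exploits this asymmetry. Its first plane turns slightly more than once every $q$ steps, and the target sits on the descending slope of that plane's cosine. Positions at a multiple of $q$ beyond the target slide down the slope, so their loss is linear in the angle instead of quadratic. The other $p-1$ planes suppress the remaining competitors. Choosing $q$ to balance the two sides produces $W_p$.

### 3.2 Robustness Analysis

**Definition (Worst-case discrepancy).** For a head and either function, $\Delta(n)$ is the minimum, over valid inputs of length at most $n$, of the largest target logit minus the largest non-target logit. Inputs with no non-target position are omitted. A head is *accurate up to $N$* if $\Delta_{\rm Index}(\ell)>0$ for all integers $2\le\ell\le N$.

The definition in [1] takes the maximum over inputs of the gap between the two top logits. For general heads, that quantity can be large because of one input on which a wrong position wins, so we use the signed worst case. Our lower bounds for Index hold a fortiori under the definition in [1].

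**Theorem 3.2 (Optimal robustness).** *Let $p\ge1$.*

*(a) Let $1\le m<n\le N\le\infty$, with $n$ finite. Let $\Delta^*$ be the supremum of $\Delta_{\rm Index}(n)$ over normalized $p$-plane heads that are accurate up to $N$. Then*

$$10^{-4}\le\frac{\Delta^*}{\max\{n^{-2/p},\ 1/W_p(N,m)\}}\le10^4.$$

*In particular, taking $N=n$, the optimal discrepancy is within a factor $10^4$ of $\min\{n^{-2/(p+1)},(nm)^{-1/p}\}$.*

*(b) Let $n\ge3$ and $r=A^{-1/(2p-1)}$. Every normalized $p$-plane head has $\Delta_{\rm Retrieval}(n)\le128r^2$. For any angles with $\max_j|\theta_j|\le r/(4n)$, some normalized head with those angles has $\Delta_{\rm Retrieval}(n)\ge r^2/4$. For $\theta=0$, one head achieves this at all lengths.*

Part (a) is the main result. Part (b) follows from standard packing arguments and is included to complete the comparison.

**Remark.** The theorem separates the two tasks over all heads. For fixed $p$, the Index discrepancy of every normalized head is at most $O(n^{-2/(p+1)})$, while the best Retrieval discrepancy does not decay. Keeping the Index discrepancy above a positive constant requires $\Omega(\log n)$ planes, and $O(\log n)$ planes suffice.

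For one plane the constant can also be determined.

**Theorem 3.3 (One plane).** *Let $n\ge3$, $1\le m<n$ and $\mu=\min\{m,(n-1)/2\}$. Every normalized one-plane head satisfies*

$$\Delta_{\rm Index}(n)\le\frac{\pi^2}{2\mu(n-1-\mu)}.$$

*As $m\to\infty$, purely positional heads attain this bound up to a factor $1-o(1)$, uniformly in $n>m$. Moreover, for every $m$ and every $n\ge2m+2$, some such head has*

$$\Delta_{\rm Index}(n)\ge2\sin\frac{\pi}{2m+2}\,\sin\frac{\pi}{2n}.$$

For $m=16$, the value used in [1], and $n=850$, the last bound is more than twelve times $2\pi^2/n^2$.

**Remark.** The upper bounds in Theorem 3.3, and in Theorem 3.2(a) with $N=n$, use only inputs $a^{n-1}k$ with $a$ a letter. Consider a deep causal Transformer with no start token, whose only positional encoding is RoPE. On such an input, the first $n-1$ positions have equal hidden states at every layer, by induction on the layer. So (1) holds for $t\ge1$ in every head. These two bounds therefore apply to any head at any depth, once its logits are divided by its scale.

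### 3.3 Impact on sequence length generalization

Taking $N=\infty$ in Theorem 3.2(a) shows that the optimal order for heads accurate at all lengths is $n^{-2/p}$. A head that does substantially better must eventually fail.

**Corollary 3.4.** *Let $1\le m<n$ and $0<\eta\le1$. Suppose that a normalized $p$-plane head has $\Delta_{\rm Index}(n)\ge\eta/W_p(n,m)$ and $\Delta_{\rm Index}(n)>10^4n^{-2/p}$. Then $\Delta_{\rm Index}(N)\le0$ for every $N>(10^4/\eta)^p\,n$.*

*Proof.* Suppose the head is accurate up to $N\ge n$. Theorem 3.2(a) gives $W_p(N,m)\le(10^4/\eta)W_p(n,m)$. Since $2/(p+1)\ge1/p$, we also have $W_p(N,m)\ge(N/n)^{1/p}W_p(n,m)$. ∎

For fixed $p$ and $\eta$, the second hypothesis follows from the first once $n/m$ is large enough. In that regime, every head whose discrepancy at length $n$ is within a constant factor of optimal loses the target at a length $O(n)$.

## 4 Limitations and Future Work

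The impossibility results hold for all angles, including the standard geometric schedule. The Index constructions choose their angles, as in [1], and we do not determine the optimum for a prescribed schedule. The lower bound on scale concerns one head with an affine readout. The constants in Theorems 3.1 and 3.2 have not been optimized. We also make no claim about training. It would be useful to know whether training finds the unaligned heads, since Corollary 3.4 would then predict a failure of extrapolation.

## Appendix A. Related Work

**Positional and symbolic mechanisms.** The closest work is [1], which builds on [2, 4]. We take from it the two functions, the use of equal keys with pre-rotated queries, and the value map in Section B.1. Chen et al. [6, Lemma H.6] estimate the softmax mass of an aligned one-plane head. Singh et al. [5] study aligned heads with several planes. They show that alignment is what places the largest possible logit on the target. Our results show that maximizing the gap at a finite length leads to different heads. Periodic RoPE is used for modular predicates in [9], and the drift in our first plane acts like the recency penalty of [11].

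**Limits of RoPE on long inputs.** Du et al. [7, Theorem 2] apply the pigeonhole principle to rotary phases to find positions with close logits. Wu et al. [8] describe a trade-off between range and resolution for one frequency. Lee [10] studies how well short inputs certify behavior on long ones. That work uses nearly rational angles and treats time as an extra coordinate, but it measures a different quantity.

**Packing and approximation.** For aligned heads, discrepancy is a minimum-distance problem on a flat torus, as for commutative group codes [12]. The rate $n^{-2/p}$ for that problem follows from Dirichlet's box principle and random coding, and we do not claim it as new. The exponent $2/(p+1)$ is familiar from caps of convex bodies [13]. Theorem 3.2(b) is close to the margin bounds of [14], and its proof uses Dudley's device of moving to an enclosing sphere [15]. To our knowledge, the law $W_p$, the dependence on $N$, the matching bounds on scale and the one-plane constant are new.

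## Appendix B. Proofs of Theorems 3.1, 3.2 and 3.3

### B.1 Index function: constructions

**Query and Key vectors.** Given a *profile* $f(t)=\frac1p\sum_j\cos(\varphi_j+\theta_jt)$, define a normalized head $H_f$ by

$$K_\tau=p^{-1/2}(1,\dots,1),\qquad Q_\sigma=p^{-1/2}\big(e^{i(\varphi_j-k\theta_j)}\big)_{j\le p}.$$

Here $k=\sigma$ if $\sigma$ is an integer, and $k=0$ if $\sigma$ is a letter. The logit at distance $t$ is $f(t-k)$. Hence

$$\Delta_{\rm Index}(n)\ge\min_{t\in I}\big(f(0)-f(t)\big),\qquad I=\{-m,\dots,n-1\}\setminus\{0\}. \tag{2}$$

**Logit computation.** Let $\vartheta$ be uniform on $[0,2\pi)$, let $t\ne0$ be an integer, and let $B>0$. Then $t\vartheta$ is uniform modulo $2\pi$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,

$$\mathbb E\,e^{-B(1-\cos t\vartheta)}\le\frac1{2\pi}\int_{\mathbb R}e^{-2Bx^2/\pi^2}dx\le B^{-1/2}. \tag{3}$$

**Lemma B.1 (Drifting profile).** *Let $1\le m<n$ and $B=10^4W_p(n,m)$. Some $p$-plane profile satisfies*

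$$\sum_{t\in I}e^{-pB(f(0)-f(t))}\le7^{-p}.$$

*Proof.* Write $W=W_p(n,m)$, $T=W^{(p-1)/2}$ and $P=TW$. The definition of $W$ gives $n\le P$ and $nm\le TP$. Set

$$q=\min\{n,\lceil100P/n\rceil\},\qquad\varphi_1=\frac{\pi}{2q},\qquad\varepsilon=\frac{\pi}{4qn},\qquad\theta_1=\frac{2\pi}q+\varepsilon.$$

Then $2\le q\le n$ and $qn\le101P$. For $|t|\le n$, the number $\varphi_1+\varepsilon t$ lies in $[\frac{\pi}{4q},\frac{3\pi}{4q}]$. On this interval the sine lies between $\frac1{2q}$ and $\frac{3\pi}{4q}$.

Let $h_1(t)=\cos\varphi_1-\cos(\varphi_1+\theta_1t)$. We bound $S=\sum_{t\in I}e^{-Bh_1(t)}$ in three parts, using $\sum_{u\ge1}e^{-xu}\le1/x$ for $x>0$.

*Case 1: $t\equiv r\pmod q$ with $1\le|r|\le q/2$.* The distance from $\varphi_1+\theta_1t$ to $2\pi\mathbb Z$ is at least $\frac{2\pi|r|}q-\frac{3\pi}{4q}\ge\frac{5\pi|r|}{4q}$. Therefore

$$h_1(t)\ge\cos\frac{\pi|r|}{2q}-\cos\frac{5\pi|r|}{4q}=2\sin\frac{7\pi|r|}{8q}\sin\frac{3\pi|r|}{8q}\ge\frac{2|r|}{q^2}.$$

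Each residue class has at most $3n/q$ elements in $I$. These terms contribute at most $\frac{3n}q\cdot2\cdot\frac{q^2}{2B}=3qn/B$.

*Case 2: $t=qu$ with $u\ge1$.* Here

$$h_1(t)=\int_{\varphi_1}^{\varphi_1+\varepsilon qu}\sin x\,dx\ge\frac{\pi u}{8qn}\ge\frac u{3qn}.$$

These terms contribute at most $3qn/B$.

*Case 3: $t=-qu$ with $1\le u\le m/q$.* Such terms exist only if $q\le m<n$, and then $qn\ge100P$. So $u\le nm/(qn)\le T/100$, and

$$h_1(t)\ge-\frac{\pi u}{4n}\cdot\frac{3\pi}{4q}\ge-\frac{2u}{qn}\ge-\frac{2T}{10^4P}=-\frac2B.$$

These terms contribute at most $e^2T/100$.

Altogether $S\le(0.0606+0.0739)\,T\le T/7$. For $j\ge2$, take $\varphi_j=0$ and draw the angles $\theta_j$ independently and uniformly. By (3), the sum in the lemma has expectation at most

$$S\,B^{-(p-1)/2}\le100^{-(p-1)}/7\le7^{-p}.$$

Some choice of angles does at least as well as the expectation. ∎

**Discrepancy computation: the lower bound in Theorem 3.2(a).** For finite $N$, apply Lemma B.1 with $N$ in place of $n$. Each term of the sum is at most $7^{-p}$, so $f(0)-f(t)\ge(\ln7)/B$. By (2), $H_f$ has discrepancy at least $10^{-4}/W_p(N,m)$ at every length up to $N$.

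For the other term of the maximum, take all $\varphi_j=0$, draw all angles uniformly, and put $B=9n^{2/p}$. By (3),

$$\mathbb E\sum_{t=1}^{n-1}e^{-pB(f(0)-f(t))}<3^{-p}.$$

So the sum is below $3^{-p}$ on a set of positive measure. Choose a point of this set with $\theta_1/2\pi$ irrational. Then $f(t)<f(0)$ for every integer $t\ne0$, so $H_f$ is accurate at all lengths. Since $f$ is even, (2) gives $\Delta_{\rm Index}(n)\ge(\ln3)/B\ge n^{-2/p}/9$.

**Residual stream and unembedding: the upper bound in Theorem 3.1.** Take $f$ from Lemma B.1 and multiply the queries of $H_f$ by $pB$. The scale is $10^4pW_p(n,m)$, and the target receives softmax weight at least $7/8$.

As in [1], let $U_\sigma$ be the one-hot vector of $\sigma$. Let $V_\tau=2U_\tau$ for letters and $V_\tau=0$ for integers.

- If the target holds a letter, that letter scores at least $7/4$, and every other symbol scores at most $1$.
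- If the target holds an integer, the last token is an integer and scores $1$. Every other symbol scores at most $1/4$.

So the model computes Index, which proves the bound for $p\le\ln n$.

If $p>\ln n$, use only $p'=\lceil\ln n\rceil$ planes and set the other coordinates to zero. Since $W_{p'}(n,m)\le n^{2/p'}\le e^2$, the scale is at most $2e^2\cdot10^4\ln n\le10^6\,W_p(n,m)\ln n$.

### B.2 Index function: bounds for arbitrary heads

**Requirements.** Fix a normalized head, an integer token $k$ and a letter $a$. By (1), after shifting the phases,

$$h(t):=\lambda_{k,a}(k)-\lambda_{k,a}(k+t)=\sum_j\alpha_j\big(\cos\varphi_j-\cos(\varphi_j+\theta_jt)\big),\qquad\sum_j\alpha_j\le1.$$

For $\ell>k$, the valid input $a^{\ell-1}k$ shows that

$$h(t)\ge\Delta_{\rm Index}(\ell)\qquad\text{for }-k<t<\ell-k,\ t\ne0. \tag{4}$$

Let $g=(\alpha_j\sin\varphi_j)_{j\le p}$ and $\gamma=\|g\|_1\le1$. Taylor's theorem gives

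$$h(t)\le g\cdot x+\tfrac12\|x\|_\infty^2\qquad\text{whenever }x\equiv t\theta\pmod{2\pi\mathbb Z^p}. \tag{5}$$

The next lemma counts near-ties with the target. Part (a) is strongest when the slope $\gamma$ is small, and part (b) when it is large.

**Lemma B.2 (Counting competitors).** *Let $1\le k\le L$ and $M\ge1$ be integers. Put $\delta=2\pi/M$ and $\rho=\lfloor\gamma/\delta\rfloor+1$, so that $\gamma/\delta<\rho\le M$. Let $Z$ be the number of integers $t\in(-k,L)$, including $0$, with $h(t)\le3\delta^2$. Then:*

*(a) $Z\ge L/(\rho M^p)$.*

*(b) $Z\ge k\rho/(2M^p)$.*

*(c) Suppose that $Z=1$ and $L\ge4M^p$. If $L'\ge L$ is an integer and $h(t)\ge0$ for $0<t<L'$, then $L'\le\rho M^p$.*

*Proof.* Let $x_t\in[0,2\pi)^p$ represent $t\theta$. Divide $[0,2\pi)^p$ into $M^p$ half-open cubes of side $\delta$. On each cube, $g\cdot x$ varies by at most $\gamma\delta<\rho\delta^2$.

(a) Cut each cube into $\rho$ slabs, on each of which $g\cdot x$ varies by at most $\delta^2$. Some slab contains $x_t$ for at least $L/(\rho M^p)$ times $t\in[0,L)$. Subtract the smallest of these times from each of them. This gives that many distinct $u\in[0,L)$, and (5) gives $h(u)\le\frac32\delta^2$ for each.

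(b) Choose $v\in\{\pm1\}^p$ with $g\cdot v=\gamma$. Translation by $\delta v$ modulo $2\pi$ permutes the cubes in $M^{p-1}$ cycles of length $M$. Cut each cycle into $\lceil M/\rho\rceil\le2M/\rho$ runs of at most $\rho$ consecutive cubes. Some run contains $x_t$ for at least $k\rho/(2M^p)$ times $t\in[0,k)$.

Subtract the smallest of these times from each. Every resulting $u\in[0,k)$ satisfies $u\theta\equiv\pm x$, where

$$x=sv+y,\qquad s\in\{0,\delta,\dots,(\rho-1)\delta\},\qquad\|y\|_\infty\le\delta.$$

In particular $s\le\gamma$. By (5),

$$\min\{h(u),h(-u)\}\le-|g\cdot x|+\tfrac12(s+\delta)^2.$$

If $s=0$, this is at most $\delta^2/2$. If $s\ge\delta$, then $g\cdot x\ge\gamma(s-\delta)\ge s(s-\delta)$, so it is at most

$$-\tfrac12s^2+2s\delta+\tfrac12\delta^2\le\tfrac52\delta^2.$$

Thus $Z$ counts $u$ or $-u$. Distinct values of $u$ give distinct integers.

(c) Some cube contains $x_t$ at times $t_1<\dots<t_J$ in $[0,L')$, with $J\ge L'/M^p\ge4$. Call a gap $t_{i+1}-t_i$ *long* if it is at least $L$, and *short* otherwise. At most $L'/L\le J/4$ gaps are long. So at least $J-1-J/4\ge J/2$ gaps are short. By (5),

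$$g\cdot(x_{t_{i+1}}-x_{t_i})\ge h(t_{i+1}-t_i)-\delta^2/2.$$

For a short gap, the right side is at least $\frac52\delta^2$, because $Z=1$. For a long gap, it is at least $-\frac12\delta^2$. Summing over $i$ gives

$$\rho\delta^2>g\cdot(x_{t_J}-x_{t_1})\ge\tfrac54J\delta^2-\tfrac18J\delta^2\ge J\delta^2.$$

Hence $L'\le JM^p\le\rho M^p$. ∎

For the rest of this section, set

$$k=\min\{m,\lfloor n/2\rfloor\},\qquad L=n-k.$$

Then $m/2\le k\le L$ and $L\ge n/2$.

**Discrepancy computation: the upper bound in Theorem 3.2(a).** First let $N$ be finite. Take a normalized head that is accurate up to $N$, and write $\Delta=\Delta_{\rm Index}(n)\in(0,2]$. Put $M=\lfloor\pi\sqrt{12/\Delta}\rfloor+1$. Then $3\delta^2<\Delta$, so $Z=1$ by (4). Also $M\sqrt\Delta\le\pi\sqrt{12}+\sqrt2$, so

$$\Delta\le152/M^2.$$

If $L<4M^p$, then $n<8M^p$. Hence $\Delta\le152\cdot64\,n^{-2/p}\le10^4n^{-2/p}$.

Otherwise, (4) with $\ell=N$ lets us apply Lemma B.2(c) with $L'=N-k\ge N/2$. This gives $N\le2\rho M^p\le2M^{p+1}$. Lemma B.2(b) gives $m\le2k\le4M^p/\rho$. Multiplying eliminates $\rho$:

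$$Nm\le8M^{2p}.$$

Therefore $W_p(N,m)\le8M^2$, and $\Delta\le1216/W_p(N,m)$.

The case $N=\infty$ follows by letting $N\to\infty$. This completes the proof of Theorem 3.2(a). ∎

**From correct outputs to concentrated logits.** A model could conceivably compute Index through cancellations among its values, with diffuse attention. The next lemma shows that its logits must still concentrate for at least one letter.

**Lemma B.3.** *If a one-layer model computes Index on all valid inputs of length at most $n$, then some letter $a$ satisfies*

$$\sum_{0<t<n,\ t\ne k}e^{\lambda_{k,a}(t)}<2e^{\lambda_{k,a}(k)}.$$

*Proof.* Fix letters $a\ne b$. For each token $\tau$, put

$$c_\tau=(U_k+V_\tau)_a-(U_k+V_\tau)_b,\qquad E_\tau(t)=e^{\lambda_{k,\tau}(t)}.$$

On an input ending in $k$, the score of $a$ minus the score of $b$ has the sign of

$$F=\sum_tc_{\tau_t}E_{\tau_t}(t).$$

So $F>0$ when the target holds $a$, and $F<0$ when it holds $b$. All inputs below are valid because $n\ge2k$. Let $X=a^{n-k-1}\,b\,a^{k-1}\,k$, for which $F(X)<0$.

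*Case 1: $c_a>0>c_b$.* Let $D(t)=c_aE_a(t)+|c_b|E_b(t)$. Then

$$0<F(b^{n-k-1}\,a\,b^{k-1}\,k)-F(X)=D(k)-\sum_{0<t<n,\ t\ne k}D(t).$$

So one of $a,b$ satisfies the claim, even without the factor $2$.

*Case 2: $c_b\ge0$ or $c_a\le0$.* Exchanging the names $a$ and $b$ negates every $c_\tau$, so we may assume $c_b\ge0$. From $F(a^{n-1}k)>F(X)$ we get $c_aE_a(k)>c_bE_b(k)\ge0$, so $c_a>0$. Then $F(X)<0$ forces $c_k<0$. Using $c_b\ge0$ and $c_k<0$,

$$0<F(a^k\,k)-F(X)\le c_a\Big(E_a(k)-\sum_{k<t<n}E_a(t)\Big),$$

$$0<F(a^{n-k}\,k^k)-F(X)\le c_a\Big(E_a(k)-\sum_{0<t<k}E_a(t)\Big).$$

Adding these two inequalities proves the claim. ∎

**Conclusion: the lower bound in Theorem 3.1.** Let a model of scale $\beta$ compute Index, take $a$ from Lemma B.3, and write $W=W_p(n,m)$. Any two logits differ by at most $2\beta$, so $(n-2)e^{-2\beta}<2$. For $n\ge8$ this gives $\beta>\frac14\ln n$, which suffices if $W<625$.

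Suppose that $W\ge625$, and set $M=\lfloor\sqrt W/25\rfloor\ge\sqrt W/50$. Apply Lemma B.2 to the head with its queries divided by $\beta$. Part (a), and the product of parts (a) and (b), give

$$Z\ge\frac n{2M^{p+1}},\qquad Z^2\ge\frac{nm}{8M^{2p}}.$$

Either $n=W^{(p+1)/2}$ or $nm=W^p$. In both cases $Z\ge25^p/3$.

On the other hand, Lemma B.3 gives

$$Ze^{-3\beta\delta^2}\le\sum_{-k<t<L}e^{-\beta h(t)}<3.$$

Hence $e^{3\beta\delta^2}>25^p/9\ge e^p$, and

$$\beta>\frac{pM^2}{12\pi^2}\ge10^{-6}pW.$$

This completes the proof of Theorem 3.1. ∎

### B.3 Retrieval function

We prove Theorem 3.2(b). Write $d=2p$, so that $r=A^{-1/(d-1)}$.

**Query and Key vectors.** A maximal $r$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $r^{-(d-1)}=A$ points, because the $r$-balls around its points cover the unit ball. Lift $A$ of these points to the upper unit hemisphere in $\mathbb R^d$. This gives unit vectors $u_x$, $x\in\mathrm{Alph}$, at mutual distance at least $r$.

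Give each token the vector of its left letter as key, and the vector of the letter it asks for as query. For $0\le t<n$ we have $|R^tu_x-u_x|\le r/4$. The logits are $1-\frac12|R^tu_x-u_y|^2$, so

$$\Delta_{\rm Retrieval}(n)\ge\tfrac12\big((3r/4)^2-(r/4)^2\big)=r^2/4.$$

For $\theta=0$, this head does not depend on $n$.

**Discrepancy computation.** Take any normalized head with $\Delta=\Delta_{\rm Retrieval}(n)>0$. Rescale queries and keys by reciprocal factors so that all have norm at most $1$. For each letter $x$, fix a letter $x'\ne x$ and put

$$u_x=\tfrac12(R^{-1}+R^{-2})K_{(x,1)}.$$

For $y\ne x$, the inputs $(y,1)(x,1)(x',x)$ and $(x,1)(y,1)(x',x)$ are valid. Averaging their two gap inequalities gives $\langle Q_{(x',x)},u_x-u_y\rangle\ge\Delta$. The same inequality holds for the unit vector $v_x$ in the direction of $Q_{(x',x)}$.

Choose $s_x\ge1$ so that $z_x=u_x+s_xv_x$ has norm $2$. Using $|u+v|^2\ge4\langle u,v\rangle$,

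$$|z_x-z_y|^2\ge4\langle u_x-u_y,\ s_xv_x-s_yv_y\rangle\ge8\Delta.$$

So the open balls of radius $\xi=\sqrt{2\Delta}\le2$ around the points $z_x$ are disjoint. They lie between the spheres of radii $2-\xi$ and $2+\xi$. Comparing volumes,

$$A\xi^d\le(2+\xi)^d-(2-\xi)^d\le2d\,\xi\,4^{d-1}\le16^{d-1}\xi.$$

Thus $\xi\le16r$, and $\Delta\le128r^2$. ∎

### B.4 Index function with one plane

We prove Theorem 3.3. We use the standard fact that consecutive Farey fractions $r/q<r'/q'$ of order $\ell$ satisfy $r'q-rq'=1$ and $q+q'>\ell$ [16, Chapter III].

**Discrepancy computation.** Reduce $\theta$ modulo $2\pi$, and take consecutive Farey fractions $r/q\le\theta/2\pi\le r'/q'$ of order $n-2$. Conjugating all queries and keys and replacing $\theta$ by $-\theta$ preserves the logits, so we may assume $q\le q'$. Put

$$u=q\theta-2\pi r\ge0,\qquad v=2\pi r'-q'\theta\ge0.$$

Then $q'u+qv=2\pi$ and $q+q'\ge n-1$.

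Write $\Delta=\Delta_{\rm Index}(n)$. Apply (4) and (5) with $k=1$, at $t=q$ and at $t=q'$. They give $\Delta\le gu+u^2/2$ and $\Delta\le-gv+v^2/2$. Multiply these by $v$ and $u$ respectively, add, and divide by $u+v>0$:

$$\Delta\le\frac{uv}2\le\frac{\pi^2}{2qq'}. \tag{6}$$

The second inequality is AM–GM applied to $q'u+qv=2\pi$.

*Case 1: $q\ge\mu$.* From $(q-\mu)(q'-\mu)\ge0$ we get $qq'\ge\mu(n-1-\mu)$. The bound follows from (6).

*Case 2: $q<\mu$.* Then $k=q+1\le m$, and both $q$ and $-q$ lie in $(-k,n-k)$. Averaging (5) at $t=\pm q$ for this $k$ gives $\Delta\le u^2/2$.

If $u\le v$, then $u\le2\pi/(q+q')$. If $u>v$, then $(q'-q)(u-v)\ge0$ gives $\sqrt{uv}\le(u+v)/2\le2\pi/(q+q')$, and we use (6). In both cases,

$$\Delta\le\frac{2\pi^2}{(n-1)^2}\le\frac{\pi^2}{2\mu(n-1-\mu)}.$$

**Construction.** Let $q,q'$ be coprime integers with $m<q\le q'$ and $q+q'\ge n$. Choose integers $r,r'$ with $r'q-rq'=1$, and set

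$$\theta=\pi\Big(\frac rq+\frac{r'}{q'}\Big),\qquad u=\frac{\pi}{q'},\qquad v=\frac\pi q,\qquad\varphi=\frac{v-u}2.$$

Then $q\theta-2\pi r=u$ and $q'\theta-2\pi r'=-v$. The vectors $(q,r)$ and $(q',r')$ form a basis of $\mathbb Z^2$. So whenever $t\in\mathbb Z$ and $x\equiv t\theta\pmod{2\pi}$, there are integers $i,j$ with

$$t=iq+jq',\qquad x=iu-jv.$$

If $t\in I$, then $t\ne0$ and $-q<t<q+q'$. This excludes $i,j\ge1$, and it excludes $i,j\le0$. Hence $x\ge u$ or $x\le-v$. So $|x+\varphi|\ge(u+v)/2$ for every representative $x$. By (2), the head with profile $\cos(\varphi+\theta t)$ has

$$\Delta_{\rm Index}(n)\ge\cos\frac{v-u}2-\cos\frac{v+u}2=2\sin\frac\pi{2q}\sin\frac\pi{2q'}. \tag{7}$$

**Conclusion.** If $n\ge2m+2$, take $q=m+1$ and the integer $q'\in[n-q,n-1]$ with $q'\equiv1\pmod q$. Then (7) gives the last claim of the theorem.

For the asymptotic claim, let $q$ be the least prime above $m$. By the prime number theorem, $q=(1+o(1))m$.

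If $2q\le n$, choose $q'\in\{n-q,n-q+1\}$ not divisible by $q$. Then $\mu=m$ and $qq'\le(1+o(1))\mu(n-1-\mu)$. So (7) matches the upper bound.

If $2q>n$, then $\mu=(1-o(1))n/2$, and the upper bound is $(1+o(1))\,2\pi^2/n^2$. By (2), the profile $\cos(2\pi t/n)$ gives discrepancy at least $1-\cos(2\pi/n)$, which matches it.

All error terms tend to zero as $m\to\infty$, uniformly in $n>m$. ∎
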